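# The extreme value index near zero under an unknown scale: the minimax rate for every design

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent responses are observed at arbitrary points of $[0,1]^p$. Their tails are generalized Pareto up to a remainder of order $\rho$, with an unknown $\beta$-Hölder scale and a skedasis that is only bounded above and below. The extreme value index is constant, or Hölder with exponent at most one. It ranges over a compact interval around zero whose negative part is sufficiently short. For known regularity parameters, we determine the minimax rate for every design, up to logarithmic factors.

For a constant index, the rate is $\min_k\{\omega_{(k)}^2+k^{-\rho/(1+2\rho)}\}$, where $\omega_i$ measures how far the scale can move at the $i$th design point without moving at the others. This is also the rate at which heavy or short tails can be told from exponential ones. The rate of the i.i.d. model is attainable for all designs if and only if $\beta\ge p/(4+2/\rho)$. The loss due to the scale is confined to indices smaller than $1/\ln n$ in absolute value.

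**Keywords.** Extreme value index, heteroscedastic extremes, conditional extremes, minimax rate, Whitney extension.

**AMS Subject Classifications.** 62G32; 62C20; 62G05; 62G20.

## 1 Introduction

The first question in an extreme value analysis is often the sign of the extreme value index $\gamma$. It decides whether the tail is extrapolated as a power, as an exponential, or towards a finite endpoint. When the observations are not identically distributed, this question meets an old obstacle: pooled exponential variables with different scales look heavier-tailed than any one of them (Proschan [20]). Indeed, write $G_\gamma(y)=(1+\gamma y)_+^{-1/\gamma}$, with $G_0(y)=e^{-y}$. If $\Theta$ is a gamma variable with mean $1$ and variance $\gamma>0$, then

$$\mathbb E\,G_0(\Theta y)=G_\gamma(y),\qquad y\ge0. \tag{1}$$

Scale fluctuations of size $\sqrt\gamma$ thus imitate a heavy tail exactly. We determine when the two can be separated.

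**Identically distributed extremes.** Suppose the tail is generalized Pareto up to a relative error of order $\alpha^\rho$ at exceedance probability $\alpha$. The optimal rate for $\gamma$ is then $n^{-\rho/(1+2\rho)}$; see Hall and Welsh [16] and Drees [6].

**Extremes with covariates.** Einmahl *et al.* [8] introduced *heteroscedastic extremes*, in which heavy tails are asymptotically proportional to each other. The proportionality factor is called the skedasis. Gardes [11] proposed one estimator for this model and for *conditional extremes*, with no restriction on the sign of $\gamma$. He used it to question whether S&P 500 losses remained heavy-tailed after 2000. Real indices are also treated in [7], and positive time-varying indices in [14, 17].

Near $\gamma=0$, these results leave the obstacle (1) in place. Exponential tails with different scales are not proportional, so the heteroscedastic model excludes them. The local estimators of [4, 11, 12, 24] allow different scales, but they require the tail to vary over the smoothing window by less than the estimation error. The scale then slows down the guaranteed rate even when $\gamma$ is constant.

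**Purpose of the paper.** We let both the skedasis and the scale vary, under the assumptions of Section 2. For an arbitrary design, we give one explicit quantity that is the minimax rate up to logarithms. The upper bound comes from an estimator that applies a threshold to the *product* of the exceedance probabilities in a small group of observations. In part of the smoothness range, no method restricted to the usual number of exceedances can match it.

The closest results concern variance estimation in nonparametric regression, where a rough mean imitates noise. Rates are known for grids [2, 25] and for random designs [1, 5, 21, 22]. We borrow from this literature the use of contrasts and the idea of hiding noise in a Hölder function. Two further difficulties arise here. The model is accurate only far in the tail, where neighboring observations rarely lie together. Also, the design is arbitrary, which we handle with Fefferman's extension theorems [9, 10].

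Section 2 states the main results, and Section 3 applies them to three models. Section 4 gives numerical exponents and Section 5 concludes. The proofs are in Section 6.

## 2 Estimation of the extreme value index

For $\beta>0$ and $h:\mathbb R^p\to\mathbb R$, let $\|h\|_\beta$ be the smallest constant that bounds all derivatives of order at most $\lceil\beta\rceil-1$, and also the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of highest order. Fix $\rho,\beta,\gamma^*>0$, $\Lambda>1$, $M\ge0$ and $\nu\in(0,1]$. Put

$$c_0=\frac{\rho\min(\beta,1)}{8p(1+\rho)},\qquad \gamma_*=\frac{\min(1,\rho c_0)}2,\qquad \Gamma=[-\gamma_*,\gamma^*].$$

We work in the following framework.

**(F)** Independent variables $Y_1,\dots,Y_n$ are observed at deterministic points $x_1,\dots,x_n\in[0,1]^p$. These points may coincide and may depend on $n$. With $\gamma_i=\gamma(x_i)$ and $\theta_i=\theta(x_i)$, the survival function $S_i$ of $Y_i$ satisfies

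$$|S_i(y)-c_iG_{\gamma_i}(\theta_iy)|\le\Lambda\,G_{\gamma_i}(\theta_iy)^{1+\rho},\qquad y\ge0. \tag{2}$$

The unknown parameters satisfy three conditions.

**(A.1)** The skedasis values $c_1,\dots,c_n$ belong to $[1/\Lambda,\Lambda]$.

**(A.2)** The inverse scale satisfies $\theta\ge1/\Lambda$ and $\|\theta\|_\beta\le\Lambda$.

**(A.3)** The index takes values in $\Gamma$, and $|\gamma(x)-\gamma(x')|\le M|x-x'|^\nu$.

Let $\mathcal P_n$ be the resulting set of joint laws. The target is $\gamma(x_0)$, for a fixed $x_0\in[0,1]^p$. Taking $M=0$ gives a constant index. Estimators may depend on the design and on the constants defining $\mathcal P_n$.

Trends in location and scale, as in [3], have the form (2). If $\sigma-\gamma\mu>0$, then $G_\gamma((y-\mu)/\sigma)$ is a constant multiple of $G_\gamma(\theta y)$ with $1/\theta=\sigma-\gamma\mu$.

### 2.1 Definition of the rate

The *freedom* of the $i$th design point is

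$$\omega_i=\sup\{h(x_i):\ \|h\|_\beta\le1,\ h(x_j)=0\text{ for all }j\ne i\}.$$

For $\beta\le1$, it has the order of the distance to the nearest neighbor raised to the power $\beta$. For $\beta>1$, it also depends on the arrangement of the other points. Set $\eta_i=\omega_i^2+M|x_i-x_0|^\nu$, order these numbers as $\eta_{(1)}\le\dots\le\eta_{(n)}$, and define

$$\varepsilon_n=\min_{1\le k\le n}\left\{\eta_{(k)}+k^{-\rho/(1+2\rho)}\right\}. \tag{3}$$

Let $\varepsilon_n^\circ$ be the same quantity with every $\omega_i$ replaced by $0$.

### 2.2 Principle of the estimator

The value and the first two derivatives of $c_iG_{\gamma_i}(\theta_iy)$ at $y=0$ are, up to sign,

$$\mu_{i,0}=c_i,\qquad \mu_{i,1}=c_i\theta_i,\qquad \mu_{i,2}=c_i(1+\gamma_i)\theta_i^2 .$$

For a group $J$ of indices with weights $(w_i)_{i\in J}$, put $c_J=\prod_{i\in J}c_i$ and

$$\begin{aligned}
A_J&=\sum_i w_i^2\mu_{i,2}\prod_{l\ne i}\mu_{l,0}=c_J\sum_i(1+\gamma_i)w_i^2\theta_i^2,\\
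B_J&=-\sum_{i\ne j}w_iw_j\mu_{i,1}\mu_{j,1}\prod_{l\ne i,j}\mu_{l,0}
=c_J\Big\{\sum_iw_i^2\theta_i^2-\Big(\sum_iw_i\theta_i\Big)^2\Big\},
\end{aligned} \tag{4}$$

where all indices run over $J$. If the weights nearly annihilate smooth functions and the $\gamma_i$ are close to $\gamma$, then $A_J/B_J$ is close to $1+\gamma$, whatever the skedasis.

It remains to estimate the products in (4). Each factor has an estimator $V_{i,u}$ based on exceedances of probability about $e^{-u}$. Up to logarithms, its bias is $e^{-\rho u}$ and its variance is $e^u$. Multiplying these estimators at a common level $U$ would give variance $e^{|J|U}$. We use instead

$$\Pi=\sum_{u_i\ge0,\ \sum_iu_i\le U}\ \prod_{i\in J}(V_{i,u_i}-V_{i,u_i-1}),\qquad V_{i,-1}=0, \tag{5}$$

where the $u_i$ are integers. This is Smolyak's construction [23], as used in multi-index Monte Carlo [15], applied to thresholds. Up to logarithms, $\Pi$ has the bias and variance of a single factor at level $U$.

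### 2.3 Optimality

Two sequences of sets of laws are called *inseparable* if, for every sequence of tests between them, the sum of the two maximal error probabilities has lower limit at least $1$.

**Theorem 1.** *Under* (F) *and* (A.1)–(A.3)*, the following hold for every sequence of designs.*

*(i) There are estimators $\hat\gamma_n$ and a constant $C$, not depending on the designs, such that*

$$\sup_{P\in\mathcal P_n}P\left(|\hat\gamma_n-\gamma(x_0)|>\varepsilon_n(\ln n)^C\right)\to0 .$$

*(ii) Let $\Delta_n=\varepsilon_n(\ln n)^{-5}$. In $\mathcal P_n$, the hypothesis $\gamma\equiv0$ is inseparable from $\gamma(x_0)=\Delta_n$, and also from $\gamma(x_0)=-\Delta_n$. In particular, all estimators satisfy*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\left(|\hat\gamma_n-\gamma(x_0)|\ge\Delta_n/2\right)\ge1/2 .$$

Thus, at accuracy $\Delta$, an observation close to $x_0$ is as useful as an i.i.d. one if $\omega_i^2$ is below $\Delta$. If $\omega_i^2$ is well above $\Delta$, it is useless in the worst case. The next result shows that this loss is specific to indices near zero.

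**Theorem 2.** *Under the same assumptions, there are estimators for which Theorem 1(i) holds with $\varepsilon_n^\circ$ in place of $\varepsilon_n$, uniformly over the laws in $\mathcal P_n$ with $|\gamma(x_0)|\ge1/\ln n$.*

## 3 Applications

Put $a=2+1/\rho+p/\nu$, where $p/\nu$ is read as $0$ if $M=0$. Put also $\kappa=p/\min(\beta,1)$.

### 3.1 Conditional extremes

**(M.1)** The design points are drawn independently from a density on $[0,1]^p$ that is bounded above and away from zero. Conditionally on them, (F) and (A.1)–(A.3) hold.

**Corollary 1.** *Under* (M.1)*, $-\ln\varepsilon_n/\ln n$ converges in probability to*

$$r=\begin{cases}1/a,&\beta\ge p/(2a),\\[2pt] 4\beta/(2a\beta+p),&\beta<p/(2a),\ \beta\le1,\\[2pt] 2(\beta+1)/(2a+p),&1<\beta<p/(2a).\end{cases}$$

Theorem 1 applies conditionally on the design. Its upper bound therefore also holds unconditionally. The lower bound is a conditional statement, since the least favorable laws depend on the observed design. Formally setting $a=2$ gives the exponents for variance estimation in [1].

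### 3.2 Non identically distributed extremes on a grid

**(M.2)** Conditions (F) and (A.1)–(A.3) hold, $n=g^p$, and the design is $\{1/g,2/g,\dots,1\}^p$.

**Corollary 2.** *Under* (M.2)*, $\varepsilon_n\asymp n^{-1/a}+n^{-2\beta/p}$ and $\varepsilon_n^\circ\asymp n^{-1/a}$.*

For $\beta<p/(2a)$, the index is therefore polynomially harder to estimate over $\Gamma$ than over any compact subset of $\Gamma\setminus\{0\}$.

### 3.3 Heteroscedastic extremes

**(M.3)** Conditions (F) and (A.1)–(A.3) hold with $M=0$, and the design is arbitrary.

**Corollary 3.** *Under* (M.3)*, $\varepsilon_n=O(n^{-\rho/(1+2\rho)}+n^{-2\beta/p})$ uniformly over designs. The rate $n^{-\rho/(1+2\rho)}$ is attainable for all designs, up to logarithms, if and only if*

$$\beta\ge\frac p{4+2/\rho}.$$

In the i.i.d. model, this rate is reached with the $k_n=n^{2\rho/(1+2\rho)}$ largest observations. These may no longer suffice.

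**Proposition 1.** *Assume* (M.2) *with $M=0$. Let $1\le k_n\le n$, $u_n=\ln(n/k_n)$ and $b=\max\{1/4,\,4\beta/(4\beta+p)\}$. Suppose only the variables $\max(Y_i,u_n)$ are observed. Then, for some $C$, the hypotheses $\gamma=0$ and $\gamma=k_n^{-b}(\ln n)^{-C}$ are inseparable. This holds even among exact generalized Pareto laws whose expected number of exceedances of $u_n$ is $k_n(1+o(1))$.*

If $p/(4+2/\rho)\le\beta<p/4$, then $b<1/2$. The i.i.d. rate is then attainable up to logarithms, but not from the usual number of exceedances.

## 4 Illustration

Take a constant index and $\rho=1$, as for generalized extreme value responses. The table gives the exponent $r$ of the rate $n^{-r}$.

| $p$ | $\beta$ | Local smoothing | Minimax, grid | Minimax, given a random design | Attained away from $0$ |
|---|---|---|---|---|---|
| 1 | 1 | 1/4 | 1/3 | 1/3 | 1/3 |
| 1 | 1/5 | 1/8 | 1/3 | 1/3 | 1/3 |
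| 1 | 1/10 | 1/13 | 1/5 | 1/4 | 1/3 |
| 8 | 1 | 1/11 | 1/4 | 2/7 | 1/3 |
| 16 | 2 | 1/19 | 1/4 | 3/11 | 1/3 |

The third column is $1/(2+1/\rho+\kappa)$. It balances the terms $\alpha^\rho$, $h^{\min(\beta,1)}$ and $(nh^p\alpha)^{-1/2}$ that arise from the conditions of [4, Theorem 3], where $h$ is the bandwidth. Those conditions also require a regular skedasis. In the second row, Proposition 1 shows that the usual $n^{2/3}$ exceedances give an exponent of at most $8/27$.

## 5 Conclusion

In the model studied here, the cost of an unknown scale is determined by the freedoms $\omega_i$ of the design points, and it is paid only near $\gamma=0$. The exact logarithmic factors and adaptation to $\rho$, $\beta$ and $\nu$ are not addressed. The constant $\gamma_*$ has not been optimized, and nothing is claimed for indices below $-\gamma_*$.

## 6 Proofs

Throughout, $n$ is large and $\gamma=\gamma(x_0)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants of the model, and never on the design points. We write $\tilde O(v)$ for $O(v(\ln n)^C)$ with such a constant $C$. Let $d$ be the dimension of the space of polynomials on $\mathbb R^p$ of degree less than $\beta$.

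### 6.1 Preliminary results

For a finite $E\subset\mathbb R^p$ and $z\in\mathbb R^E$, let $\|z\|_E=\inf\{\|h\|_\beta:h=z\text{ on }E\}$. We use the following known result.

**Theorem A.** *There are integers $m\ge2$ and $s$, and a constant $C_F$, depending only on $p$ and $\beta$, such that the following hold for every finite $E$.*

*(a) For all $z$, $\|z\|_E\le C_F\max\{\|z\|_J:J\subset E,\ |J|\le m\}$.*

*(b) There is a linear extension operator $T$ with $Tz=z$ on $E$ and $\|Tz\|_\beta\le C_F\|z\|_E$. For each $x\in\mathbb R^p$, the linear form $z\mapsto Tz(x)$ involves at most $s$ coordinates of $z$.*

Part (a) is Fefferman's finiteness principle [9]. Part (b) is the existence of extension operators of bounded depth [10, 18]. For $\beta\le1$, both follow from the classical constructions of McShane and Whitney.

The first lemma shows that points of large freedom can be moved simultaneously, while points of small freedom yield many disjoint contrasts.

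**Lemma 1.** *Let $t>0$.*

*(i) If $z\in\mathbb R^n$ and $z_i=0$ whenever $\omega_i\le t$, then some $h$ satisfies $h(x_i)=z_i$ for all $i$ and $\|h\|_\beta\lesssim\|z\|_\infty/t$.*

*(ii) Suppose $k$ indices satisfy $\omega_i<t$ and $|x_i-x_0|\le R$, where $0<R\le\sqrt p$. Then there are at least $(k-sd)/(m+sm)$ disjoint groups of at most $m$ indices, all with $|x_i-x_0|\le2R$, each carrying weights such that*

$$\sum_{i\in J}|w_i|=1,\qquad\Big|\sum_{i\in J}w_ih(x_i)\Big|\le C_1t\|h\|_\beta\quad\text{for all }h. \tag{6}$$

*Here $C_1$ depends only on $p$ and $\beta$.*

**Proof of Lemma 1** – (i) Repeated design points have freedom zero, so $z$ defines a function on the design. If $\omega_i>t$, some function of norm at most $1/t$ equals $1$ at $x_i$ and vanishes at the other design points. Combining such functions, we interpolate $z$ on any $m$ points with norm at most $m\|z\|_\infty/t$. Theorem A(a) gives the claim.

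(ii) Among the indices with $|x_i-x_0|\le2R$, take a maximal disjoint family of groups of size at most $m$ satisfying (6). Let $N$ be the number of groups, and let $E$ be the set of remaining design points in that ball. These points are distinct, since a tie would satisfy (6).

Let $J\subset E$ with $|J|\le m$. The dual norm of $\|\cdot\|_J$ is $w\mapsto\sup_{\|h\|_\beta\le1}|\sum w_ih(x_i)|$. By maximality, it is at least $C_1t\|w\|_1$. Hence $\|z\|_J\le\|z\|_\infty/(C_1t)$, and Theorem A gives

$$\|Tz\|_\beta\le C_F^2\|z\|_\infty/(C_1t),\qquad z\in\mathbb R^E .$$

Fix a set $Z$ of $d$ points in the unit ball that is unisolvent for polynomials of degree less than $\beta$. Mark the indices in the $N$ groups. Mark also every index of $E$ that enters $Tz(x)$, where $x$ is a point of a group or of $x_0+RZ$. At most $mN+s(mN+d)$ indices are marked.

Let $i$ be unmarked with $|x_i-x_0|\le R$, and apply $T$ to the $i$th coordinate vector. The resulting function $h$ equals $1$ at $x_i$. It vanishes at the other design points of the ball of radius $2R$, and on $x_0+RZ$. By Taylor's formula and unisolvence, its derivatives of order $j<\beta$ are $O(R^{\beta-j}\|h\|_\beta)$ on that ball.

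Multiply $h$ by $\chi((\cdot-x_0)/R)$, where $\chi$ is a fixed smooth function equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. By Leibniz's rule, the product has norm $O(1/(C_1t))$. It equals $1$ at $x_i$ and vanishes at every other design point. Thus $\omega_i\ge t$ if $C_1$ is large enough. All $k$ indices of the statement are therefore marked, so $k\le mN+s(mN+d)$. ∎

**Lemma 2.** *Let $U\ge1$ be an integer, $|J|\le m$ and $A\ge1$. Suppose the vectors $(V_{i,u})_{0\le u\le U}$, $i\in J$, are independent, and*

$$|\mu_i|\le A,\qquad|\mathbb EV_{i,u}-\mu_i|\le Ae^{-\rho u},\qquad\mathbb EV_{i,u}^2\le A^2e^u .$$

*Then the sum (5) satisfies*

$$\Big|\mathbb E\Pi-\prod_i\mu_i\Big|\lesssim(AU)^me^{-\rho U},\qquad\mathbb E\Pi^2\lesssim(AU)^{2m}e^U .$$

**Proof of Lemma 2** – Put $v_{i,u}=\mathbb E(V_{i,u}-V_{i,u-1})$ for $u\le U$, and $v_{i,U+1}=\mu_i-\mathbb EV_{i,U}$. Then $\sum_uv_{i,u}=\mu_i$ and $|v_{i,u}|\lesssim Ae^{-\rho u}$. By independence, $\prod_i\mu_i-\mathbb E\Pi$ is the sum of $\prod_iv_{i,u_i}$ over the multi-indices in $\{0,\dots,U+1\}^J$ with $\sum u_i>U$. This gives the first bound.

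Again by independence, each of the $O(U^m)$ terms of (5) has $L^2$ norm at most $(2A)^me^{U/2}$. This gives the second. ∎

The next three lemmas share the following setting.

**(S)** We have $n^{-1/2}\le\Delta\le(\ln n)^{-C_0}$. There are $N\gtrsim\Delta^{-2-1/\rho}$ given disjoint groups of at most $m$ indices, on which $|\gamma_i-\gamma|\lesssim\Delta$.

Put

$$\delta=\Delta^{c_0},\qquad U=\lceil\rho^{-1}\ln(1/\Delta)\rceil,\qquad K=\lceil3/c_0\rceil .$$

Note that $U\lesssim\ln n$. Only finitely many powers of $\ln n$ occur below, and none depends on $C_0$. We choose $C_0$ so large that each is $o(\Delta^{-c_0/6})$. Write $L_\gamma(v)=(v^\gamma-1)/\gamma$, with $L_0=\ln$, so that $G_\gamma(L_\gamma(v))=1/v$.

**Lemma 3.** *Under* (S)*, one can keep at least $N/6$ groups and compute, from the other groups, estimators $\tilde\gamma\in\Gamma\setminus\{0\}$ and $\tilde\theta_i\in[1/\Lambda,\Lambda]$ for the kept indices, with the following property. With probability tending to one uniformly,*

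$$|\tilde\gamma-\gamma|\lesssim\delta,\qquad\text{and}\qquad\max_i|\tilde\theta_i-\theta_i|\lesssim\delta\ \text{ if }\gamma\le\rho/2. \tag{7}$$

**Proof of Lemma 3** – Partition $[0,1]^p$ into $q\asymp1/\Delta$ equal cubes. Call a cube heavy if at least $N/(2q)$ groups meet it. At least $N/2$ groups meet only heavy cubes.

Assign each group to a pilot sample with probability $1/2$. By Hoeffding's inequality, some assignment has two properties: every heavy cube contains at least $N/(6q)\gtrsim\Delta^{-1-1/\rho}$ pilot observations, and at least $N/6$ non-pilot groups meet only heavy cubes. Fix such an assignment and keep these groups.

In each heavy cube, let $\hat S$ be the empirical survival function of the pilot observations. Apply Hoeffding's inequality at $O(\Delta^{-1/2})$ quantiles of $\mathbb E\hat S$ and to the left limits there. By monotonicity, $\|\hat S-\mathbb E\hat S\|_\infty\le\Delta^{1/2}$ in all heavy cubes, except with probability $O(\Delta^{-3/2}\exp(-c\Delta^{-1/\rho}))$ for some $c>0$.

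Let $\alpha=\delta^{4/\rho}$, so that $\alpha^{1+\rho}=\Delta^{\min(\beta,1)/(2p)}$. The partial derivatives of $G=G_\gamma(\theta y)$ in $\gamma$ and $\theta$ are $O(G^{1/2}(1+\ln^2G))$, because $\gamma\ge-1/2$. They are thus bounded uniformly in $y$. For a kept index $i$ in the cube, (2) now gives

$$\hat S(y)=\bar c\,G_\gamma(\theta_iy)+O\big(G_\gamma(\theta_iy)^{1+\rho}+\alpha^{1+\rho}\big),$$

where $\bar c$ is the average pilot skedasis in the cube. By monotonicity, the quantiles $Q_j=\hat S^{\leftarrow}(2^{-j}\alpha)$, $j=0,1,2$, satisfy

$$Q_j=L_\gamma(2^j\bar c/\alpha)/\theta_i+O(\alpha^{\rho-\gamma}).$$

We have $L_\gamma(2v)-L_\gamma(v)=v^\gamma L_\gamma(2)$. Hence Pickands' estimator [19], $\gamma'=\log_2\{(Q_2-Q_1)/(Q_1-Q_0)\}$, equals $\gamma+O(\alpha^\rho)$. Since $v^\gamma-\gamma L_\gamma(v)=1$,

$$\frac{Q_1-Q_0}{L_{\gamma'}(2)}-\gamma'Q_0=\frac1{\theta_i}+O\big(\alpha^{\rho-\max(\gamma,0)}\ln(1/\alpha)\big).$$

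The error is $O(\delta)$ if $\gamma\le\rho/2$. Project the left side on $[1/\Lambda,\Lambda]$ and invert it to define $\tilde\theta_i$. For $\tilde\gamma$, take $\gamma'$ from one heavy cube, project it on $\Gamma$, and replace the value $0$ by $\delta$. ∎

From now on we condition on a pilot sample satisfying (7). The thresholds are

$$y_i(z)=L_{\tilde\gamma}(e^z)/\tilde\theta_i,\qquad z\ge0 .$$

**Lemma 4.** *Assume* (S)*, (7) and $|\tilde\gamma|\le1/(2\ln n)$. For each kept $i$, each $j\in\{0,1,2\}$ and each $u\in\{0,\dots,U\}$, there is a function $V_{i,u}^{(j)}$ of $Y_i$ and the pilot estimators such that*

$$\mathbb EV_{i,u}^{(j)}=\mu_{i,j}+\tilde O(e^{-\rho u}),\qquad\mathbb E\big(V_{i,u}^{(j)}\big)^2=\tilde O(e^u).$$

**Proof of Lemma 4** – Here $\gamma\le\rho/2$, so both parts of (7) apply. Let $D=(K+1)^2$, and let $\mathcal V$ be the span of the functions $z^ke^{-l\tilde\gamma z}$, $0\le k,l\le K$. This is the solution space of

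$$\prod_{l=0}^K\Big(\frac{\mathrm d}{\mathrm dz}+l\tilde\gamma\Big)^{K+1}P=0. \tag{8}$$

We first approximate the tail by an element of $\mathcal V$. For $0\le z\le U+D$, put

$$H(z;g,\vartheta)=e^zG_g(\vartheta y_i(z))=\exp\Big(z-\int_0^{y_i(z)}\frac{\vartheta\,\mathrm dv}{1+g\vartheta v}\Big).$$

At $(g,\vartheta)=(\tilde\gamma,\tilde\theta_i)$, we have $H=1$ and the denominator is of order one. Also $y_i(z)\lesssim\ln n$. Therefore $H$ is holomorphic and bounded in $(g,\vartheta)$ on a polydisc of radius of order $(\ln n)^{-2}$ around that point. The same holds for its first two $z$-derivatives at $z=0$.

Let $H_i(z)=H(z;\gamma_i,\theta_i)$, and let $P_i(z)$ be its Taylor approximation of degree $K$ in $(g,\vartheta)$. Cauchy's estimates give $H_i\asymp1$ and

$$|H_i-P_i|\lesssim(\delta\ln^2n)^{K+1}\lesssim\Delta .$$

The same bound holds for the first two derivatives of $H_i-P_i$ at $0$.

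Now $\ln H=z-g^{-1}\ln(1+g\vartheta y_i(z))$. At the center of the polydisc, its derivatives of order $k$ in $(g,\vartheta)$ are linear combinations of $z$ and of $(1-e^{-\tilde\gamma z})^l$, $l\le k$. By the chain rule, $P_i\in\mathcal V$.

We next show that every $P\in\mathcal V$ satisfies

$$\max_{j\le2}|P^{(j)}(0)|\lesssim(\ln n)^{D}\max_{0\le l<D}|P(u+l)|. \tag{9}$$

By Rolle's theorem, a nonzero solution of (8) has at most $D-1$ real zeros, including when $\tilde\gamma=0$. So the values $P(u+l)$ determine the derivatives of order less than $D$ at $u$. This linear map does not depend on $u$, and it is bounded uniformly in $|\tilde\gamma|\le1$ by compactness. In the variable $z/\ln n$, equation (8) has bounded coefficients and $[0,u]$ has bounded length. Gronwall's inequality then gives (9).

Let $\mathcal D_jP$ be the value at $y=0$ of $(-\mathrm d/\mathrm dy)^j\{e^{-z}P(z)\}$, where $y=y_i(z)$. It is a combination of $P(0)$, $P'(0)$ and $P''(0)$ with bounded coefficients, and $c_i\mathcal D_jH_i=\mu_{i,j}$. By (9), there are weights $\lambda_l=\tilde O(1)$, computable from the pilot estimators, with $\mathcal D_jP=\sum_{l<D}\lambda_lP(u+l)$ for all $P\in\mathcal V$. Define

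$$V_{i,u}^{(j)}=\sum_{l<D}\lambda_l\,e^{u+l}\,\mathbb I\{Y_i>y_i(u+l)\}.$$

By (2), $e^{z}S_i(y_i(z))=c_iH_i(z)+O(e^{-\rho z})$. The mean of $V_{i,u}^{(j)}$ is thus $\mu_{i,j}+\tilde O(\Delta+e^{-\rho u})$, and $\Delta\lesssim e^{-\rho u}$. The second moment bound follows from $S_i(y_i(u))\lesssim e^{-u}$. ∎

Away from zero, the effect of the scale can be removed by a generalized jackknife, a device used for second-order bias in [13].

**Lemma 5.** *Assume* (S)*, (7) and $|\tilde\gamma|>1/(2\ln n)$. Then some estimator equals $\gamma+\tilde O(\Delta)$ with probability tending to one uniformly.*

**Proof of Lemma 5** – Both $\tilde\gamma/\gamma$ and $\tilde\gamma/\gamma_i$ equal $1+\tilde O(\delta)$. Put $r_i=\gamma_i\theta_i/(\tilde\gamma\tilde\theta_i)$ and $\xi_i=(1/r_i-1)e^{-\tilde\gamma U}$.

If $\gamma\le\rho/2$, then $r_i=1+\tilde O(\delta)$ and $e^{-\tilde\gamma U}\lesssim\Delta^{-\gamma_*/\rho}\le\Delta^{-c_0/2}$. If $\gamma>\rho/2$, then $r_i\asymp1$ and $e^{-\tilde\gamma U}\lesssim\Delta^{1/2}$. In both cases,

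$$r_i^{-1/\gamma_i}\asymp1,\qquad|\xi_i|+|\xi_i/\gamma_i|\le\Delta^{c_0/3}.$$

For $j=0,\dots,K+1$, direct substitution gives

$$G_{\gamma_i}(\theta_iy_i(U+j))=r_i^{-1/\gamma_i}e^{-(U+j)\tilde\gamma/\gamma_i}\big(1+\xi_ie^{-\tilde\gamma j}\big)^{-1/\gamma_i}\asymp e^{-U}.$$

Let $N_j$ count the kept indices with $Y_i>y_i(U+j)$. Use (2), expand the last factor to order $K$, sum over $i$, and expand the logarithm to order $K$. Since $Kc_0/3\ge1$ and $\tilde\gamma/\gamma_i=\tilde\gamma/\gamma+\tilde O(\Delta)$, we obtain

$$\ln\mathbb EN_j=-j\tilde\gamma/\gamma+\sum_{l=0}^Kb_le^{-l\tilde\gamma j}+\tilde O(\Delta),$$

with coefficients $b_l$ that do not depend on $j$. Moreover, $\mathbb EN_j\asymp Ne^{-U}\gtrsim\Delta^{-2}$. By Chebyshev's inequality, the same expansion holds for $\ln N_j$ with probability $1-O((\ln n)^{-2})$.

Define weights $\lambda_j$ by

$$\sum_{j=0}^{K+1}\lambda_jz^j=(z-1)\prod_{l=1}^K\frac{z-e^{-l\tilde\gamma}}{1-e^{-l\tilde\gamma}}.$$

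They are $\tilde O(1)$. They satisfy $\sum_jj\lambda_j=1$ and $\sum_j\lambda_je^{-l\tilde\gamma j}=0$ for $0\le l\le K$. Hence $\sum_j\lambda_j\ln N_j=-\tilde\gamma/\gamma+\tilde O(\Delta)$, and $-\tilde\gamma/\sum_j\lambda_j\ln N_j$ is the required estimator. ∎

### 6.2 Proofs of main results

Estimators are given an arbitrary admissible value wherever their formula is undefined.

**Proof of Theorem 1(i)** – Put $\Delta=\varepsilon_n\ge n^{-1/2}$. If $\Delta>(\ln n)^{-C_0}$, the estimator $0$ suffices, provided $C>C_0$.

Otherwise, let $k$ attain the minimum in (3). Then $k\ge\Delta^{-2-1/\rho}$, and $k$ indices have $\eta_i<\Delta$. Apply Lemma 1(ii) with $t=\sqrt\Delta$ and $R=\min\{\sqrt p,(\Delta/M)^{1/\nu}\}$, where $R=\sqrt p$ if $M=0$. The resulting groups satisfy (S). Compute the pilot estimators of Lemma 3. If $|\tilde\gamma|>1/(2\ln n)$, use the estimator of Lemma 5.

Suppose now that $|\tilde\gamma|\le1/(2\ln n)$. For each kept group, (6) gives $\sum w_i^2\ge1/m$ and $(\sum w_i\theta_i)^2\lesssim\Delta$. By (4),

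$$B_J\asymp1,\qquad A_J=(1+\gamma)B_J+O(\Delta).$$

Replace each product $\prod_{i\in J}\mu_{i,j_i}$ in (4) by the sum (5) built from the variables $V_{i,u}^{(j_i)}$. This defines $\hat A_J$ and $\hat B_J$. By Lemmas 2 and 4, they have bias $\tilde O(\Delta)$ and variance $\tilde O(\Delta^{-1/\rho})$.

Given the pilot sample, the kept groups are independent, and their number is at least a constant times $\Delta^{-2-1/\rho}$. By Chebyshev's inequality, the averages of $\hat A_J-A_J$ and $\hat B_J-B_J$ are $\tilde O(\Delta)$ with probability tending to one uniformly. On that event,

$$\hat\gamma_n=\frac{\sum_J\hat A_J}{\sum_J\hat B_J}-1=\gamma+\tilde O(\Delta).\qquad∎$$

**Proof of Theorem 1(ii)** – Write $\Delta=\Delta_n$. Since $\varepsilon_n\lesssim1$, we have $\Delta\lesssim(\ln n)^{-5}$. Let $g(x)=(\Delta-M|x-x_0|^\nu)_+$ and $g_i=g(x_i)$. Both $g$ and $-g$ satisfy (A.3).

Split the indices with $g_i>0$ into two sets: $I_1$, where $\omega_i^2>\varepsilon_n/4$, and $I_2$, where $\omega_i^2\le\varepsilon_n/4$. On $I_2$ we have $\eta_i\le\varepsilon_n/2$, so (3) gives

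$$|I_2|\le(\varepsilon_n/2)^{-2-1/\rho}. \tag{10}$$

Under all the laws below, $\theta_i=1$ outside $I_1$ and $c_i=1$ outside $I_2$. Observations with $g_i=0$ are standard exponential.

On $I_2$, we change only the far tail, as in [16]. Define $u$ by $e^{-\rho u}=\Delta\ln^3n$, so that $0<u\lesssim\ln n$. Put

$$S_i^\pm(y)=\begin{cases}e^{-y},&0\le y\le u,\\ c_iG_{\pm g_i}(y),&y>u,\end{cases}\qquad c_i=\frac{e^{-u}}{G_{\pm g_i}(u)}.$$

For $y\le\ln^2n$, we have $\ln G_{\pm g_i}(y)=-y+O(\Delta y^2)$. Hence $c_i\to1$. On $[0,u]$, the relative error in (2) is $O(\Delta\ln^2n)=o(e^{-\rho u})$. So $S_i^\pm$ satisfies (2) with index $\pm g_i$.

The density ratio of $S_i^\pm$ to the standard exponential law is $1$ on $[0,u]$, and $1+O(\Delta\ln^4n)$ on $(u,\ln^2n]$. Both laws have mass $o(1/n)$ beyond $\ln^2n$. By (10), the squared Hellinger distance between the two product laws on $I_2$ is at most a constant times

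$$|I_2|e^{-u}\Delta^2\ln^8n+o(1)\lesssim(\ln n)^{8+3/\rho-5(2+1/\rho)}+o(1)\to0. \tag{11}$$

On $I_1$, we randomize the scale, treating the two signs separately.

*Positive sign.* Under the null hypothesis, take $\gamma\equiv0$ and exactly exponential observations. For $i\in I_1$, draw independent gamma variables $\theta_i$ with mean $1$ and variance $g_i$. Under the alternative, take $\gamma(\cdot)=g$ and $\theta\equiv1$, with laws $G_{g_i}$ on $I_1$ and $S_i^+$ on $I_2$. By (1), the null mixture and the alternative are product laws that agree outside $I_2$.

*Negative sign.* Under the null hypothesis, all observations are standard exponential. Under the alternative, take $\gamma(\cdot)=-g$, with laws $S_i^-$ on $I_2$ and $G_{-g_i}(\theta_i\,\cdot)$ on $I_1$. Here $\theta_i=1/(g_iW_i)$, and the $W_i$ are independent gamma variables with shape $1+1/g_i$ and unit scale. We have

$$\mathbb E\,G_{-g_i}(\theta_iy)=\frac{\int_y^\infty(v-y)^{1/g_i}e^{-v}\,\mathrm dv}{\int_0^\infty v^{1/g_i}e^{-v}\,\mathrm dv}=e^{-y}.$$

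Again the two product laws agree outside $I_2$.

In both cases, (11) shows that the total variation distance tends to zero. It remains to check (A.2). Chernoff's bound for gamma variables gives $\max_i|\theta_i-1|\lesssim\sqrt{\Delta\ln n}$ with probability tending to one. On that event, Lemma 1(i) provides a function $\theta$ taking these values, with

$$\|\theta-1\|_\beta\lesssim\sqrt{\Delta\ln n/\varepsilon_n}\to0.$$

Conditioning on the event gives priors supported in $\mathcal P_n$ and changes the mixtures by $o(1)$ in total variation. This proves inseparability. The bound for estimators follows by considering the test $\mathbb I\{\hat\gamma_n>\Delta/2\}$. ∎

**Proof of Theorem 2** – Put $\Delta=\varepsilon_n^\circ$. As before, we may assume $\Delta\le(\ln n)^{-C_0}$. At least $\Delta^{-2-1/\rho}$ indices satisfy $M|x_i-x_0|^\nu\le\Delta$. Taken as groups of size one, they satisfy (S). If $|\gamma|\ge1/\ln n$, then (7) implies $|\tilde\gamma|>1/(2\ln n)$. Lemmas 3 and 5 give the result. ∎

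**Proof of Corollary 1** – The two local constructions below follow [1, 5]. Fix $r'>0$ and put

$$\Delta=n^{-r'},\qquad\ell=n^{-1/p},\qquad\sigma=\min(1,\sqrt\Delta\,\ell^{-\beta}),\qquad\bar N=n\Delta^{p/\nu}\sigma^\kappa .$$

Let $N_\Delta=\#\{i:\eta_i\le\Delta\}$. We show that $N_\Delta$ behaves like $\bar N$.

For the upper bound, suppose first that $\beta\le1$. A bump function and a union bound over the nearest neighbor give $\mathbb P(\omega_i^2\le\Delta\mid x_i)\lesssim\sigma^\kappa$.

Suppose now that $\beta>1$. Let $\chi$ be a smooth function supported in the open unit ball, with $\chi(0)=1$. Consider

$$h(x)=\ell^\beta\chi\Big(\frac{x-x_i}\ell\Big)\prod_j\frac{\langle x-x_j,\,x_i-x_j\rangle}{\ell\,|x_i-x_j|},$$

where the product runs over the $j\ne i$ with $|x_j-x_i|<\ell$. This function vanishes at all design points except $x_i$. With $q$ factors, its norm is at most $C^{q+1}$. Hence, for some $c>0$,

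$$\omega_i\gtrsim\ell^\beta\prod_j\big(c|x_i-x_j|/\ell\big).$$

For $0<p'<p=\kappa$, independence gives $\mathbb E\{(\omega_i/\ell^\beta)^{-p'}\mid x_i\}\lesssim(1+C_{p'}/n)^n=O(1)$. So $\mathbb P(\omega_i^2\le\Delta\mid x_i)=O(\sigma^{p'})$.

In both cases, Markov's inequality shows that, for every $\epsilon>0$, $N_\Delta\le n^\epsilon\bar N$ with probability tending to one.

For the lower bound, suppose $\bar N\to\infty$. The part of $[0,1]^p$ where $M|x-x_0|^\nu\le\Delta/2$ contains at least a constant times $n\Delta^{p/\nu}$ disjoint cubes of side $\ell$. In each, fix $d+1$ disjoint subcubes of fixed relative size. Choose them so that any selection of one point from each of the first $d$ is unisolvent, uniformly after rescaling.

Call the cube good if each of these $d$ subcubes contains a design point, and the last contains two points $x_i,x_j$ at distance at most $c\ell\sigma^{1/\min(\beta,1)}$. Suppose $\|h\|_\beta\le1$ and $h$ vanishes at all design points except $x_i$. If $\beta\le1$, then $|h(x_i)|\le|x_i-x_j|^\beta$. If $\beta>1$, unisolvence gives $|\nabla h|\lesssim\ell^{\beta-1}$ on the cube. For small $c$, both cases yield $\omega_i^2\le\Delta/2$, and so $\eta_i\le\Delta$.

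For a Poisson sample of mean size $n/2$, the cubes are good independently, each with probability at least a constant times $\sigma^\kappa$. This sample can be coupled to lie inside the design with probability tending to one, and adding points only decreases freedoms. Thus $N_\Delta\gtrsim\bar N$ with probability tending to one.

By (3), $\varepsilon_n\le2\Delta$ if $N_\Delta\ge\Delta^{-2-1/\rho}$, and $\varepsilon_n\ge\Delta$ otherwise. Finally,

$$\bar N\Delta^{2+1/\rho}=\min\big\{n\Delta^a,\ n^{1+\kappa\beta/p}\Delta^{a+\kappa/2}\big\}.$$

This is a positive power of $n$ if $r'<r$, and a negative power if $r'>r$. ∎

**Proof of Corollary 2** – A bump function gives $\omega_i\gtrsim n^{-\beta/p}$. For the reverse bound, apply Taylor's formula and Lagrange interpolation at the $\lceil\beta\rceil$ nearest other grid points on an axis-parallel line through $x_i$. For $k\ge2$, the $k$th smallest distance to $x_0$ has order $(k/n)^{1/p}$. Optimizing over $k$ in (3) gives both statements. ∎

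**Proof of Corollary 3** – Partition $[0,1]^p$ into at most $n/(2d)$ cubes of side $\ell\asymp n^{-1/p}$. In each cube, view evaluation at each design point as a linear form on the polynomials of degree less than $\beta$. Among these forms, select a basis of their span with maximal volume. By Cramer's rule, every other form is a combination of the selected ones with coefficients in $[-1,1]$.

Taylor's formula then gives $\omega_i\lesssim\ell^\beta$ for every unselected index. There are at least $n/2$ such indices, so $k=\lceil n/2\rceil$ in (3) proves the bound. The equivalence follows from Theorem 1 and Corollary 2. ∎

**Proof of Proposition 1** – Write $k=k_n$, $u=u_n$ and $\alpha=k/n$. Put $\Delta=k^{-b}(\ln n)^{-C}$, $t=\sqrt\Delta$ and $\ell=(t\ln n)^{1/\beta}$. Take a smooth $\psi$ supported in $(-1,1)^p$ with $\sum_{z\in\mathbb Z^p}\psi^2(\cdot-z)=1$. With independent uniform signs $\zeta_z$, let

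$$\xi(x)=t\sum_z\zeta_z\psi(x/\ell-z).$$

Then $\|\xi\|_\beta\lesssim1/\ln n$. Each $\xi(x_i)$ is symmetric, is $O(t)$, and has variance $\Delta$.

Under the null hypothesis, $Y_i$ is exponential with rate $1+\xi(x_i)$. Under the alternative, it has survival function $G_\Delta$. For large $C$ we have $tu\to0$, so all these laws give $k(1+o(1))$ expected exceedances.

Let $Q_{\xi,i}$ be the null law of $\max(Y_i,u)$, and let $\bar Q_i=\mathbb EQ_{\xi,i}$. Put $v_{\xi,i}=\mathrm dQ_{\xi,i}/\mathrm d\bar Q_i-1$, which has mean zero over $\xi$. For $y>u$, $|v_{\xi,i}(y)|\lesssim t(1+y)e^{O(ty)}$. The atom at $u$ contributes $O(\alpha\Delta)$ to the squared norm. Hence $\|v_{\xi,i}\|_{L^2(\bar Q_i)}^2=\tilde O(\alpha\Delta)$.

We first compare the null mixture with $\bigotimes_i\bar Q_i$. If $2\ell\le n^{-1/p}$, the $\xi(x_i)$ are independent and the two laws coincide. Otherwise, let $\xi'$ be an independent copy of $\xi$. The chi-square divergence satisfies

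$$1+\chi^2=\mathbb E\prod_i\big(1+\langle v_{\xi,i},v_{\xi',i}\rangle\big)\le\mathbb E\exp\sum_i\langle v_{\xi,i},v_{\xi',i}\rangle .$$

Group the sum according to the $O(\ell^{-p})$ cells of the lattice $\ell\mathbb Z^p$. Each cell sum is centered, is $\tilde O(k\ell^p\Delta)$, and depends only on the signs at the corners of the cell. The cell sums thus form $2^p$ classes of independent variables. By the inequalities of Hölder and Hoeffding,

$$\ln(1+\chi^2)=\tilde O(k^2\ell^p\Delta^2)=\tilde O\big(k^2\Delta^{2+p/(2\beta)}\big).$$

We next compare $\bigotimes_i\bar Q_i$ with the alternative. Before censoring, both marginal densities equal

$$e^{-y}\{1+\Delta(y^2/2-y)+\tilde O(\Delta^2)\}$$

on $[0,\ln^2n]$, and both laws have mass $o(1/n)$ beyond. After censoring, the squared Hellinger distance for one observation is $\tilde O(\alpha\Delta^4)+o(1/n)$, including the atom. For the sample it is $\tilde O(k\Delta^4)+o(1)$.

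The logarithmic powers in these two bounds do not depend on $C$. By the definition of $b$, both bounds tend to zero when $C$ is large. ∎

## References

[1] Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[2] Cai, T.T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design, *Journal of Multivariate Analysis*, **100**, 126–136.

[3] Chavez-Demoulin, V. and Davison, A.C. (2005). Generalized additive modelling of sample extremes, *Journal of the Royal Statistical Society, Series C*, **54**, 207–222.

[4] Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression, *Bernoulli*, **19**, 2557–2589.

[5] Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783.

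[6] Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index, *The Annals of Statistics*, **26**, 434–448.

[7] Einmahl, J.H.J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events, *The Annals of Statistics*, **50**, 30–52.

[8] Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes, *Journal of the Royal Statistical Society, Series B*, **78**, 31–51.

[9] Fefferman, C. (2005). A generalized sharp Whitney theorem for jets, *Revista Matemática Iberoamericana*, **21**, 577–688.

[10] Fefferman, C. (2009). Extension of $C^{m,\omega}$-smooth functions by linear operators, *Revista Matemática Iberoamericana*, **25**, 1–48.

[11] Gardes, L. (2015). A general estimator for the extreme value index: applications to conditional and heteroscedastic extremes, *Extremes*, **18**, 479–510.

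[12] Goegebeur, Y., Guillou, A. and Osmann, M. (2014). A local moment type estimator for the extreme value index in regression with random covariates, *Canadian Journal of Statistics*, **42**, 487–507.

[13] Gomes, M.I., Martins, M.J. and Neves, M. (2000). Alternatives to a semi-parametric estimator of parameters of rare events: the jackknife methodology, *Extremes*, **3**, 207–229.

[14] de Haan, L. and Zhou, C. (2021). Trends in extreme value indices, *Journal of the American Statistical Association*, **116**, 1265–1279.

[15] Haji-Ali, A.-L., Nobile, F. and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling, *Numerische Mathematik*, **132**, 767–806.

[16] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation, *The Annals of Statistics*, **12**, 1079–1084.

[17] Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement, arXiv:2611.06005.

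[18] Luli, G.K. (2010). $C^{m,\omega}$ extension by bounded-depth linear operators, *Advances in Mathematics*, **224**, 1927–2021.

[19] Pickands, J. (1975). Statistical inference using extreme order statistics, *The Annals of Statistics*, **3**, 119–131.

[20] Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate, *Technometrics*, **5**, 375–383.

[21] Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 335–421.

[22] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design, *The Annals of Statistics*, **48**, 3589–3618.

[23] Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Mathematics Doklady*, **4**, 240–243.

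[24] Stupfler, G. (2013). A moment estimator for the conditional extreme-value index, *Electronic Journal of Statistics*, **7**, 2298–2343.

[25] Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression, *The Annals of Statistics*, **36**, 646–664.
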